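# Systematic Seeding for Influence Maximization on Arborescences with Adaptivity Gap Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study influence maximization in the independent cascade model, where an adaptive policy sees the whole cascade of each seed before choosing the next. The value of this feedback is measured by the adaptivity gap. Chen and Peng (2019) asked for this gap on out-arborescences and in-arborescences, and the best known bounds for both classes are $e/(e-1)\approx1.582$ and $2$. We propose systematic seeding, which simulates an adaptive policy on fantasized cascades and spreads its seeds evenly along directed paths. On out-arborescences, we prove that the gap converges to $e/(e-1)$ as the budget $k$ grows. If the non-adaptive budget need only hold in expectation, the supremum over all $k$ is exactly $e/(e-1)$, and we obtain the optimal trade-off between the two budgets. On in-arborescences, we lower the large-budget bound from $2$ to $7/4$. The exact constant for in-arborescences and the exact supremum over small hard budgets remain open.

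## 1 Introduction

Influence maximization (IM) [Kempe et al., 2003] asks for $k$ seed vertices whose random cascade reaches as much of a network as possible. Under full-adoption feedback [Golovin and Krause, 2011], seeds are chosen one at a time, and each cascade is observed before the next choice. Waiting for $k$ cascades is slow, so one would often prefer to place all seeds at once. The adaptivity gap is the worst-case factor lost by doing so.

Directed trees were the first networks with multi-step cascades for which this gap was bounded. Chen and Peng [2019] proved upper bounds of $2$ for out-arborescences and $2e/(e-1)$ for in-arborescences. They also proved a lower bound of $e/(e-1)$ on directed paths, approached as $k\to\infty$, and posed closing these intervals as an open problem. The bound for in-arborescences was later reduced to $2e^2/(e^2-1)$ [D'Angelo et al., 2023] and then to $2$ [de Azevedo and Hennebelle, 2026]. The bound for out-arborescences has stayed at $2$.

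The constant $2$ is a barrier for the usual methods. One method copies the seeds of a simulated adaptive run. The other selects vertices independently, with the probabilities that the adaptive policy selects them. Chen and Peng [2019, Section 6] observed that neither can give a bound below $2$, even on a path. Both methods leave irregular spaces between seeds, so that some cascades overlap while long stretches receive no seed.

We remove this irregularity by correlating the seeds. Our contributions are:

1. We propose systematic seeding, a non-adaptive rule that needs only the marginals of a fantasized adaptive run.
2. On out-arborescences, we show that $\tau k$ non-adaptive seeds in expectation achieve a fraction $\tau(1-e^{-1/\tau})$ of the adaptive optimum with $k$ seeds. This fraction is optimal for every $\tau>0$ (Theorem 1).
3. On in-arborescences, we show that $k$ seeds in expectation achieve a fraction $4/7$ (Theorem 2).
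4. We convert an expected budget $k$ into a hard budget at the cost of $\lceil\log_2k\rceil$ extra seeds (Theorem 3). This determines the large-budget gap on out-arborescences and improves the bound of $2$ there for every $k$ (Theorem 4).

### 1.1 Related work

**Adaptivity gaps on trees.** The closest results are those of Chen and Peng [2019] and de Azevedo and Hennebelle [2026]. The former bound an adaptive policy along the ancestors of each vertex and compare it with independent sampling. Our Condition 1 is a local form of their Lemma 4.2, and our lower bound uses their path example. The latter prove the bound $2$ for all bi-directed forests by choosing seeds whose cascade leaves no influential vertex. Their bound covers more graphs than ours, and it remains better for in-arborescences with small budgets.

**General networks.** For arbitrary directed graphs on $n$ vertices, de Azevedo and Hennebelle [2026] prove an upper bound of $O(\log n/\log\log n)$ and a lower bound of $(3+\sqrt5)/2$. The lower bound holds on acyclic graphs, so our constants cannot extend to that class. Myopic feedback, which reveals only the edges leaving a seed, is studied by Peng and Chen [2019].

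**Simulating an adaptive policy.** For submodular objectives with independent item outcomes, sampling from the marginals of a policy gives the gap $e/(e-1)$ [Asadpour and Nazerzadeh, 2016]. Copying one simulated run gives constant gaps under more general constraints [Gupta et al., 2017; Bradac et al., 2019]. These results do not cover cascades, because different seeds share edges.

**Rounding techniques.** Algorithm 1 applies systematic sampling [Madow, 1949] along all root-to-leaf paths at once. The restart schedule in Algorithm 2 adapts randomized doubling from online bidding [Chrobak et al., 2008]. Lemma C.2 is the standard coloring argument for subtrees of a tree, whose intersection graphs are chordal [Gavril, 1974]. Merging an under-budget and an over-budget solution, as in Theorem 3, is familiar from Lagrangian relaxation, for example in Mestre [2008].

## 2 Preliminaries

### 2.1 Problem statement

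An instance is a finite directed graph $G=(V,E)$ with edge probabilities $p_{uv}\in(0,1]$ and vertex weights $w_v\ge0$. The usual unweighted problem has $w_v=1$. Each edge $(u,v)$ is live with probability $p_{uv}$, independently. A vertex is active if it is a seed or can be reached from a seed along live edges.

For a seed set $T$, let $\sigma(T)$ be the expected total weight of the active vertices. The function $\sigma$ is an average of weighted coverage functions, so it is monotone and submodular [Kempe et al., 2003].

An adaptive policy selects seeds sequentially. After each selection, it observes the state of every edge leaving an active vertex. We compare three values:

- $\mathrm{OPT}_A(k)$ is the largest expected active weight of an adaptive policy with at most $k$ seeds.
- $\mathrm{OPT}_N(k)=\max_{|T|\le k}\sigma(T)$ is the non-adaptive optimum.
- $\mathrm{OPT}_R(b)$, for real $b>0$, is the maximum of $\mathbb E[\sigma(T)]$ over random sets $T$ with $\mathbb E|T|\le b$.

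Random non-adaptive seed sets are always independent of the edge states. Throughout, $k$ is a positive integer.

### 2.2 Forests

An *out-forest* is an acyclic directed graph in which each vertex has at most one incoming edge. An *in-forest* is an acyclic directed graph in which each vertex has at most one outgoing edge. Their components are out-arborescences and in-arborescences, respectively.

We write $u\preceq v$ if there is a directed path from $u$ to $v$, allowing $u=v$. In both classes this path is unique. Let $q(u,v)$ be the product of its edge probabilities, with $q(v,v)=1$.

### 2.3 Adaptivity gap

For a class $\mathcal G$ of instances whose weights are not all zero, define
$$
\mathrm{AG}_k(\mathcal G)=\sup_{G\in\mathcal G}\frac{\mathrm{OPT}_A(k)}{\mathrm{OPT}_N(k)}.
$$
We denote out-forests, in-forests and directed paths by $\mathcal G_{\rm out}$, $\mathcal G_{\rm in}$ and $\mathcal G_{\rm path}$. Our bounds involve the increasing function
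$$
\psi(\tau)=\int_0^\infty\min\{1,\tau z\}\,e^{-z}\,dz=\tau\bigl(1-e^{-1/\tau}\bigr)\qquad(\tau>0).\tag{1}
$$

## 3 Systematic seeding

Fix an adaptive policy, and run it on fantasized edge states drawn from the model. Define
$$
x_v=\Pr(v\text{ is selected}),\qquad \alpha_v=\Pr(v\text{ is active at the end}).\tag{2}
$$
The fantasized run has the same law as the real one, so the value of the policy is $\sum_vw_v\alpha_v$. No real observation is needed to define $(x,\alpha)$.

On an out-forest, Algorithm 1 treats $x_v$ as the length of vertex $v$ and places seeds at equal spacing along every path from a root.

> **Algorithm 1: Systematic seeding on out-forests**
>
> **Input:** vector $x$, rate $\tau>0$.
>
> 1. Set $d(v)=\sum_{u\preceq v}x_u$ and $I_v=\bigl(\tau(d(v)-x_v),\,\tau d(v)\bigr]$.
> 2. Draw one $U$ uniformly from $[0,1)$.
> 3. Return $T=\{v: I_v\cap(U+\mathbb Z)\ne\emptyset\}$.

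On an in-forest, paths merge, and no single length coordinate fits all of them. We instead give each seed its own path segment and keep the segments disjoint. A segment is wasteful far from its seed, where the cascade has probably died. We therefore cut it and restart it with a fresh seed and a smaller selection probability.

For $u\preceq v$, define
$$
t(u,v)=-\log q(u,v),\qquad 
\rho(u,v)=\prod_{z:\,u\preceq z\preceq v}r_z,\qquad
r_z=\frac{\alpha_z}{x_z+\sum_{(z',z)\in E}p_{z'z}\alpha_{z'}},\tag{3}
$$
with $0/0=0$. Let $\xi$ be uniform on $[1/4,5/4)$, and let $\eta=\log(7/4)$. The restart schedule is
$$
s_0=0,\qquad s_1=\max\{\xi,\eta\},\qquad s_j=\xi+j-1\quad(j\ge2).\tag{4}
$$
Let $\zeta$ be uniform on $[0,1)$ and independent of $\xi$. Define the random segments
$$
P(u,j)=\{v\succeq u:\ s_j\le t(u,v)<s_{j+1},\ \rho(u,v)>\zeta\}.
$$
Finally, assign to each nonempty directed path $P$, viewed as a vertex set, the mass
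$$
y_P=\frac47\sum_{u\in V}x_u\,\mathbb E\Bigl[\sum_{j\ge0}e^{-s_j}\mathbf 1\{P(u,j)=P\}\Bigr].\tag{5}
$$

> **Algorithm 2: Systematic seeding on in-forests**
>
> **Input:** vectors $x$ and $\alpha$.
>
> 1. Compute the masses $y_P$ by Eq. (5).
> 2. Draw a family of vertex-disjoint paths that contains each $P$ with probability $y_P$ (Lemma C.2).
> 3. Return the set $T$ of first vertices of these paths.

## 4 Adaptivity gap analysis

### 4.1 Condition on the marginals

The analysis uses only the following property of $(x,\alpha)$.

**Condition 1.** The vectors $x\in[0,\infty)^V$ and $\alpha\in[0,1]^V$ satisfy
$$
\sum_{v\in V}x_v\le k,\qquad \alpha_v\le x_v+\sum_{(u,v)\in E}p_{uv}\alpha_u\quad(v\in V).
$$

The marginals of every adaptive policy with budget $k$ satisfy Condition 1 (Appendix A). The condition is linear. One may therefore obtain the input of either algorithm by maximizing $\sum_vw_v\alpha_v$ in a linear program, without computing an optimal policy.

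### 4.2 Gap bounds

We begin with budgets that hold in expectation.

**Theorem 1 (Optimal trade-off for out-forests).** *For every out-forest, every $k$ and every $\tau>0$,*
$$
\mathrm{OPT}_R(\tau k)\ge\psi(\tau)\,\mathrm{OPT}_A(k).
$$
*Conversely, for every $k$ and $\tau>0$, the supremum of $\mathrm{OPT}_A(k)/\mathrm{OPT}_R(\tau k)$ over unweighted directed paths is at least $\bigl(1-\frac1{2\sqrt k}\bigr)/\psi(\tau)$.*

**Theorem 2 (Bound for in-forests).** *For every in-forest and every $k$,*
$$
\mathrm{OPT}_R(k)\ge\tfrac47\,\mathrm{OPT}_A(k).
$$

The proofs are in Appendices B and C.

Taking $\tau=1$ shows that the supremum of $\mathrm{OPT}_A(k)/\mathrm{OPT}_R(k)$ over all out-forests and budgets is exactly $e/(e-1)$. Moreover, $\psi(\tau)=1-\frac1{2\tau}+O(\tau^{-2})$ as $\tau\to\infty$. Recovering a fraction $1-\varepsilon$ of the adaptive optimum thus requires about $1/(2\varepsilon)$ times the budget in the worst case.

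The proof of Theorem 1 studies the total $x$-mass $X$ of the vertices that have a live path to a given vertex $v$. Since no ancestor of $v$ is active with probability above one, we obtain
$$
\mathbb E[\min\{X,s\}]\ge\alpha_v(1-e^{-s})\qquad(s>0).\tag{6}
$$
When $\alpha_v=1$, the worst case is therefore an exponential variable $X$. Independent sampling with small marginals hits a set of mass $X$ with probability about $1-e^{-X}$, whose mean is $1/2$. Algorithm 1 with $\tau=1$ hits it with probability $\min\{1,X\}$, whose mean is $1-1/e$.

We next pass to hard budgets. This step needs an argument, because $\mathrm{OPT}_N(k)$ need not be concave in $k$.

**Theorem 3 (From expected to hard budgets).** *Suppose that the underlying undirected graph of $G$ is a forest. Then, for every integer $m\ge1$,*
$$
\mathrm{OPT}_N\bigl(m+\lceil\log_2m\rceil\bigr)\ge\mathrm{OPT}_R(m).
$$

The proof is in Appendix D. Seeding a vertex makes $\sigma$ additive over the components left by its removal. The random choice can then be made deterministic in all components but one, and we recurse on that component.

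**Theorem 4 (Adaptivity gaps).** *Let $L=\lceil\log_2k\rceil$. For every $k$,*
$$
\frac e{e-1}\Bigl(1-\frac1{2\sqrt k}\Bigr)\le\mathrm{AG}_k(\mathcal G_{\rm out})\le\min\Bigl\{\frac e{e-1}\Bigl(1+\frac Lk\Bigr),\ 1.94\Bigr\},
$$
$$
\frac e{e-1}\Bigl(1-\frac1{2\sqrt k}\Bigr)\le\mathrm{AG}_k(\mathcal G_{\rm in})\le\frac74\Bigl(1+\frac Lk\Bigr).
$$
*Moreover,*
$$
\lim_{k\to\infty}\mathrm{AG}_k(\mathcal G_{\rm out})=\sup_k\mathrm{AG}_k(\mathcal G_{\rm path})=\frac e{e-1}.
$$

The proof is in Appendix E. The lower bounds use unweighted paths, so the same conclusions hold for unweighted arborescences. The in-forest bound is below $2$ for every $k\ge43$.

## 5 Conclusion

Spreading the seeds of a fantasized run evenly along paths overcomes the factor $2$ lost by the standard simulation methods. On out-arborescences, it shows that the path example of Chen and Peng is the worst case for large budgets. It is also the worst case over all budgets when the non-adaptive budget holds in expectation.

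Three questions remain. First, we place $\sup_k\mathrm{AG}_k(\mathcal G_{\rm out})$ only between $e/(e-1)$ and $1.94$, because Theorem 3 is costly for small $k$. Second, the large-budget gap on in-arborescences lies between $e/(e-1)$ and $7/4$, and we have not determined it. Third, our improvements do not cover forests in which cascades both split and merge.

## Appendix A: Adaptive policies satisfy Condition 1

**Lemma A.1.** *The marginals in Eq. (2) of any adaptive policy with budget $k$ satisfy Condition 1.*

**Proof.** The sum $\sum_vx_v$ is the expected number of seeds, so it is at most $k$.

Fix an edge $(u,v)$, the internal randomness of the policy, and the states of all other edges. Compare the two runs in which $(u,v)$ is live and not live. As long as $u$ is inactive, they have the same feedback and select the same seeds. Whether a given seed set reaches $u$ does not depend on an edge leaving $u$. Hence $u$ becomes active in both runs or in neither.

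The event that $u$ is eventually active is therefore independent of the state of $(u,v)$, and
$$
\Pr\bigl(u\text{ is active and }(u,v)\text{ is live}\bigr)=p_{uv}\alpha_u.
$$
An active vertex is either a seed or the head of a live edge from an active vertex. A union bound completes the proof. ∎

## Appendix B: Proof of Theorem 1

We first prove a form of Eq. (6) that applies to several sampling rules.

**Lemma B.1.** *Let $G$ be an out-forest, and let $(x,\alpha)$ satisfy Condition 1. Let $h(z)=\int\min\{z,s\}\,\mu(ds)$ for a finite measure $\mu$ on $(0,\infty)$. Suppose that a random set $T$ satisfies*
$$
\Pr(T\cap P\ne\emptyset)\ge h\Bigl(\sum_{u\in P}x_u\Bigr)
$$
*for every directed path $P$. Then, for every $v\in V$,*
$$
\Pr(T\text{ activates }v)\ge\alpha_v\int_0^\infty h(z)e^{-z}\,dz.
$$

**Proof.** We first make the vertex inequalities in Condition 1 tight. Proceeding from the roots, for a vertex $v$ with parent $u$ set
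$$
\tilde\alpha_v=\min\{1,\ x_v+p_{uv}\tilde\alpha_u\},\qquad\tilde x_v=\tilde\alpha_v-p_{uv}\tilde\alpha_u.
$$
The parent term is zero at a root. By induction, $\alpha_v\le\tilde\alpha_v\le1$ and $0\le\tilde x_v\le x_v$, and
$$
\tilde\alpha_v=\sum_{u\preceq v}\tilde x_u\,q(u,v).\tag{7}
$$

Fix $v$, and list it and its ancestors as $v_0=v,v_1,\dots,v_m$, ending at the root. Put $q_i=q(v_i,v)$ and $X_i=\sum_{j\le i}\tilde x_{v_j}$, with $X_{-1}=0$. Let $J$ be the largest index for which the path from $v_J$ to $v$ is live, so that $\Pr(J\ge i)=q_i$.

The set $T$ activates $v$ exactly when it meets $\{v_0,\dots,v_J\}$. Since $T$ is independent of $J$, $h$ is nondecreasing and $\tilde x\le x$, we have
$$
\Pr(T\text{ activates }v)\ge\mathbb E[h(X_J)].\tag{8}
$$

Let $g(z)=\Pr(X_J>z)$ and $H(z)=\int_z^\infty g(z')\,dz'$. For $z\in[X_{i-1},X_i)$ we have $g(z)=q_i$. By Eq. (7), $H(0)=\tilde\alpha_v$, and for such $z$,
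$$
H(z)\le H(X_{i-1})=\sum_{j\ge i}q_j\tilde x_{v_j}=q_i\tilde\alpha_{v_i}\le q_i=g(z).
$$
For $z\ge X_m$, both $g$ and $H$ vanish.

The function $H$ is continuous and piecewise linear, with $H'=-g\le-H$ away from its breakpoints. Hence $e^zH(z)$ is nonincreasing. For every $s>0$, it follows that
$$
\mathbb E[\min\{X_J,s\}]=H(0)-H(s)\ge\tilde\alpha_v(1-e^{-s})\ge\alpha_v\int_0^\infty\min\{z,s\}e^{-z}\,dz.
$$
Integrating with respect to $\mu$ and using Eq. (8) proves the lemma. ∎

**Proof of Theorem 1.** Take $(x,\alpha)$ from an optimal adaptive policy, and run Algorithm 1. An interval of length $\ell$ meets $U+\mathbb Z$ with probability $\min\{1,\ell\}$. Thus $\mathbb E|T|\le\tau\sum_vx_v\le\tau k$.

Along a directed path $P$, the intervals $I_v$ are consecutive. Their union is an interval of length $\tau\sum_{u\in P}x_u$. Lemma B.1 therefore applies with
$$
h(z)=\min\{1,\tau z\}=\tau\min\{z,1/\tau\}.
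$$
By Eq. (1), each vertex $v$ is activated with probability at least $\psi(\tau)\alpha_v$. Multiplying by $w_v$ and summing proves the first claim.

For the converse, we use the instance of Chen and Peng [2019]. For an integer $M\ge2$, take an unweighted directed path with $n=kM$ vertices and edge probability $p=1-1/M$.

Consider the policy that always seeds the first inactive vertex. Its number of active vertices is distributed as $\min\{n,S\}$, where $S$ is a sum of $k$ independent geometric variables with mean $M$ and variance at most $M^2$. Since $\mathbb ES=n$,
$$
\mathrm{OPT}_A(k)\ge n-\tfrac12\mathbb E|S-n|\ge n-\tfrac12M\sqrt k=n\Bigl(1-\frac1{2\sqrt k}\Bigr).\tag{9}
$$

A seed set $T$ divides the path, from its first seed onward, into $|T|$ blocks that each begin with a seed. A block of $\ell$ vertices contributes $f(\ell)=M(1-p^\ell)$ to $\sigma(T)$. The function $f$ is concave and increasing on $[0,\infty)$, with $f(0)=0$. Its tangent at $M/\tau$ therefore has the form $a_0+a_1\ell$ with $a_0,a_1\ge0$, and $\sigma(T)\le a_0|T|+a_1n$. Taking expectations gives
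$$
\mathrm{OPT}_R(\tau k)\le a_0\tau k+a_1n=\tau k\,f(M/\tau)=n\tau\bigl(1-p^{M/\tau}\bigr).\tag{10}
$$
Divide Eq. (9) by Eq. (10), and let $M\to\infty$. ∎

## Appendix C: Proof of Theorem 2

We need two lemmas. The first bounds the cost of the restart schedule and the mass that it places at each distance.

**Lemma C.1.** *For the schedule in Eq. (4), let $s(t)=\max\{s_j:s_j\le t\}$. Then*
$$
\mathbb E\Bigl[\sum_{j\ge0}e^{-s_j}\Bigr]\le\frac74,\qquad\mathbb E\bigl[e^{-s(t)}\bigr]\le\frac74e^{-t}\quad(t\ge0).
$$

**Proof.** Since $1/4<\eta<9/16$ and $e^{-\eta}=4/7$,
$$
\mathbb E\Bigl[\sum_{j\ge1}e^{-s_j}\Bigr]=\Bigl(\eta-\frac14\Bigr)e^{-\eta}+\int_\eta^\infty e^{-s}\,ds=\Bigl(\eta+\frac34\Bigr)e^{-\eta}\le\frac34.\tag{11}
$$
Adding $e^{-s_0}=1$ proves the first inequality. For the second, we consider three ranges of $t$.

If $t<\eta$, then $s(t)=0$ and $e^t<7/4$.

If $\eta\le t<5/4$, then $s(t)=0$ when $\xi>t$, and $s(t)=s_1$ otherwise. By Eq. (11),
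$$
\mathbb E\bigl[e^{-s(t)}\bigr]=\Bigl(\frac54-t\Bigr)+\Bigl(\eta-\frac14\Bigr)e^{-\eta}+e^{-\eta}-e^{-t}\le2-t-e^{-t}.
$$
Since $e^t(2-t)\le e$, this is at most $(e-1)e^{-t}$.

If $t\ge5/4$, let $s'$ be the largest point of $\xi+\mathbb Z$ that is at most $t$. Then $s'\ge\xi$, and so $s(t)\ge s'$. Moreover, $t-s'$ is uniform on $[0,1)$. Hence $\mathbb E[e^{t-s(t)}]\le e-1$.

Since $e-1<7/4$, the second inequality holds in all three ranges. ∎

**Lemma C.2.** *Let $G$ be an in-forest. Suppose that masses $y_P\ge0$ on its nonempty directed paths satisfy $\sum_{P\ni v}y_P\le1$ for every $v$. Then there is a random family of vertex-disjoint paths that contains each $P$ with probability $y_P$.*

**Proof.** Order the paths by the number of edges from their last vertex to the root, smallest first. Suppose that an earlier path $P'$ meets $P$. From a common vertex, both follow the same route toward the root, and $P'$ goes at least as far. Thus $P'$ contains the last vertex of $P$. It follows that the earlier paths meeting $P$ have total mass at most $1-y_P$.

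We can therefore assign to each $P$, in order, a finite union of intervals $A_P\subset[0,1)$ of total length $y_P$ that avoids $A_{P'}$ for every earlier $P'$ meeting $P$. Draw $U$ uniformly from $[0,1)$, and select the paths with $U\in A_P$. ∎

**Proof of Theorem 2.** Take $(x,\alpha)$ from an optimal adaptive policy. By Condition 1, the ratios in Eq. (3) satisfy $r_v\in[0,1]$ and
$$
\alpha_v=r_v\Bigl(x_v+\sum_{(u,v)\in E}p_{uv}\alpha_u\Bigr).
$$
Expanding this recursion gives
$$
\alpha_v=\sum_{u\preceq v}x_u\,q(u,v)\,\rho(u,v).\tag{12}
$$

The vertices $v\succeq u$ form a single directed path. Along it, $t(u,v)$ is nondecreasing and $\rho(u,v)$ is nonincreasing. Hence each $P(u,j)$ is empty or a directed path. A vertex $v\succeq u$ belongs to $P(u,j)$ exactly when $s_j=s(t(u,v))$ and $\zeta<\rho(u,v)$.

*Feasibility.* By Eq. (5), Lemma C.1 and Eq. (12),
$$
\sum_{P\ni v}y_P=\frac47\sum_{u\preceq v}x_u\,\rho(u,v)\,\mathbb E\bigl[e^{-s(t(u,v))}\bigr]\le\sum_{u\preceq v}x_u\,\rho(u,v)\,q(u,v)=\alpha_v\le1.
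$$
Thus Lemma C.2 applies, and Algorithm 2 is well defined.

*Budget.* By Lemma C.1,
$$
\mathbb E|T|=\sum_Py_P\le\frac47\sum_ux_u\,\mathbb E\Bigl[\sum_{j\ge0}e^{-s_j}\Bigr]\le k.
$$

*Coverage.* Let $a(P)$ be the first vertex of $P$. At most one selected path contains $v$, and the selection is independent of the edge states. Therefore,
$$
\Pr(T\text{ activates }v)\ge\sum_{P\ni v}y_P\,q(a(P),v).
$$
If $v\in P=P(u,j)$, then $q(u,a(P))\le e^{-s_j}$, and hence
$$
e^{-s_j}q(a(P),v)\ge q(u,a(P))\,q(a(P),v)=q(u,v).
$$
Substituting Eq. (5) and using Eq. (12), we obtain
$$
\Pr(T\text{ activates }v)\ge\frac47\sum_{u\preceq v}x_u\,\rho(u,v)\,q(u,v)=\frac47\alpha_v.
$$
Multiplying by $w_v$ and summing proves the theorem. ∎

## Appendix D: Proof of Theorem 3

We use a standard consequence of submodularity. If $S$ is a uniformly random $b$-element subset of a nonempty set $S_1$, then for every $B\subset V$,
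$$
\mathbb E[\sigma(B\cup S)]\ge\sigma(B)+\frac b{|S_1|}\bigl(\sigma(B\cup S_1)-\sigma(B)\bigr).\tag{13}
$$
Indeed, when the elements of $S_1$ are added in random order, the expected increments are nonincreasing.

**Lemma D.1.** *Suppose that the underlying undirected graph of $G$ is a forest. Let $B,S_0,S_1\subset V$ and $\theta\in[0,1]$. Let $b,L\ge0$ be integers such that*
$$
|S_0|<2^L,\qquad(1-\theta)|S_0|+\theta|S_1|\le b.
$$
*Then there is a set $S$ with $|S|\le b+L$ and*
$$
\sigma(B\cup S)\ge(1-\theta)\sigma(B\cup S_0)+\theta\sigma(B\cup S_1).\tag{14}
$$

**Proof.** We use induction on $L$. If $L=0$, then $S_0=\emptyset$. When $|S_1|\le b$, take $S=S_1$. Otherwise $b/|S_1|\ge\theta$, and Eq. (13) gives a suitable $b$-element subset.

Let $L\ge1$. Choose a vertex $z$ such that each undirected component of $G-z$ contains at most $|S_0|/2$ vertices of $S_0$. If one tree contains more than half of $S_0$, a weighted centroid of that tree has this property. Otherwise any vertex does. Let $C_1,\dots,C_r$ be the components of $G-z$. If there are none, take $S=\{z\}$.

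When $z$ is a seed, the activation of a vertex in $C_i$ does not depend on seeds in other components, because every path from them passes through $z$. Hence there are functions $f_i$ such that, for every $S\subset V$,
$$
\sigma(B\cup\{z\}\cup S)=w_z+\sum_{i=1}^rf_i(S\cap C_i).
$$
Consider the following linear program over $(\theta_1,\dots,\theta_r)\in[0,1]^r$:
$$
\begin{aligned}
\text{maximize}\quad&w_z+\sum_i\bigl[(1-\theta_i)f_i(S_0\cap C_i)+\theta_if_i(S_1\cap C_i)\bigr]\\
\text{subject to}\quad&\sum_i\bigl[(1-\theta_i)|S_0\cap C_i|+\theta_i|S_1\cap C_i|\bigr]\le b.
\end{aligned}
$$
The point with all $\theta_i=\theta$ is feasible. By monotonicity of $\sigma$, its value is at least the right side of Eq. (14).

There is only one constraint besides the box constraints, so an optimal extreme point has at most one fractional coordinate. Relabel the components so that $\theta_i\in\{0,1\}$ for $i\ge2$. Set
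$$
S'=\bigcup_{i\ge2}(S_{\theta_i}\cap C_i),\qquad B'=B\cup\{z\}\cup S'.
$$
The optimal value then equals
$$
(1-\theta_1)\,\sigma\bigl(B'\cup(S_0\cap C_1)\bigr)+\theta_1\,\sigma\bigl(B'\cup(S_1\cap C_1)\bigr).
$$
Moreover, $|S_0\cap C_1|<2^{L-1}$, and
$$
(1-\theta_1)|S_0\cap C_1|+\theta_1|S_1\cap C_1|\le b-|S'|.
$$
The induction hypothesis gives a set $S''$ with $|S''|\le b-|S'|+L-1$ such that $\sigma(B'\cup S'')$ is at least the optimal value. The set $S=\{z\}\cup S'\cup S''$ proves the lemma. ∎

**Proof of Theorem 3.** The value $\mathrm{OPT}_R(m)$ is the optimum of a linear program over distributions on seed sets, with one normalization constraint and one budget constraint. It is therefore attained by a distribution supported on at most two sets.

If every set in the support has size at most $m$, there is nothing to prove. Otherwise the support consists of sets $S_0,S_1$ with $|S_0|<m<|S_1|$. Apply Lemma D.1 with $B=\emptyset$, $b=m$, $L=\lceil\log_2m\rceil$, and $\theta$ equal to the probability of $S_1$. ∎

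## Appendix E: Proof of Theorem 4

**Lower bounds.** A directed path is both an out-forest and an in-forest, and $\mathrm{OPT}_N(k)\le\mathrm{OPT}_R(k)$. The converse in Theorem 1 with $\tau=1$ thus gives the lower bound $\frac e{e-1}\bigl(1-\frac1{2\sqrt k}\bigr)$ for all three classes.

**Upper bounds involving $L$.** By Theorem 3 and Eq. (13) with $B=\emptyset$,
$$
\mathrm{OPT}_R(k)\le\mathrm{OPT}_N(k+L)\le\Bigl(1+\frac Lk\Bigr)\mathrm{OPT}_N(k).
$$
Combining this with Theorem 1 at $\tau=1$ and with Theorem 2 gives both bounds. The limit for out-forests follows.

**Paths.** On a directed path, the intervals $I_v$ of Algorithm 1 with $\tau=1$ are disjoint and lie in $(0,k]$. This interval contains exactly $k$ points of $U+\mathbb Z$, so $|T|\le k$ for every $U$. Hence $\mathrm{AG}_k(\mathcal G_{\rm path})\le e/(e-1)$ for every $k$. Together with the lower bound, this determines the supremum.

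**The bound $1.94$ for $k\ge9$.** Put $j=\lfloor k/3\rfloor\ge3$ and $m=k-j$. Then $m\ge2k/3$ and $m\le2j+2\le2^j$, so $m+\lceil\log_2m\rceil\le k$. On an out-forest, Theorems 3 and 1 give
$$
\mathrm{OPT}_N(k)\ge\mathrm{OPT}_R(m)\ge\psi(2/3)\,\mathrm{OPT}_A(k)\ge0.517\,\mathrm{OPT}_A(k).
$$

**The bound $1.94$ for $k\le8$.** Take $(x,\alpha)$ from an optimal adaptive policy. Form $T$ from $k$ independent draws, each selecting $v$ with probability $x_v/k$ and nothing with the remaining probability. Then $|T|\le k$. A path of $x$-mass $z\le k$ is hit with probability
$$
1-(1-z/k)^k\ge h(z):=1-\max\{1-z/8,\,0\}^8.
$$
This $h$ has the form required by Lemma B.1, with $\mu(ds)=\frac78(1-s/8)^6\,ds$ on $(0,8)$.

Let $K_i=\int_0^8e^{-z}(1-z/8)^i\,dz$. Then $K_0=1-e^{-8}$, and integration by parts gives $K_i=1-\frac i8K_{i-1}$ for $i\ge1$. Thus
$$
\int_0^\infty h(z)e^{-z}\,dz=1-K_8=K_7=0.5160\ldots
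$$
By Lemma B.1, $\mathrm{OPT}_N(k)\ge0.516\,\mathrm{OPT}_A(k)$. Since $1/0.516<1.94$, the bound holds for every $k$. ∎
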